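\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PV}{\mathrm{PV}\!}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Sample Complexity of Policy Gradient for Log-Growth Control:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan, Shen, Zhang, Chen and Guan showed that projected mini-batch policy gradient
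optimizes the log-growth cost $J(K)=\E\log|1+BK|$ to accuracy $\eta$ from
$\tilde O(1/\eta)$ transitions if the density of $B$ is known, and from
$\tilde O(\eta^{-(2s+1)/(2s)})$ transitions if it is an unknown $C^s$ density,
$s\ge2$. We give a short, self-contained proof of both bounds, with the same
estimators and hypotheses. Two observations remove most of the original argument.
First, a change of variables holds the singularity still. Leibniz's rule then
shows that $J$ itself is $C^2$ near the optimum, and the regularization becomes a
small gradient error. Second, the regularized sample gradient has only a
logarithmically large $L^1$ norm. An estimated density can therefore be handled
by taking absolute values, using nothing but its sup-norm error.
\end{abstract}

\section{Introduction}

\subsection{The problem and the core difficulty}

Under the feedback $U_t=KX_t$, the scalar plant $X_{t+1}=a(X_t+B_tU_t)$ evolves as
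\[
  X_{t+1}=a(1+B_tK)X_t .
\]
The actuation gains $B_t$ are i.i.d.\ with a density $\rho$ on
$[b_{\min},b_{\max}]\subset(0,\infty)$. Apart from the known constant $\log|a|$,
the exponential growth rate of $|X_t|$ is the \emph{log-growth cost}
\[
  J(K):=\E\log|1+BK| ,
\]
which underlies the control capacity of Ranade and Sahai~\cite{RS}. A transition
with $KX_t\ne0$ determines $B_t$, so we count transitions as independent samples
of $B$. The learner may be able to evaluate $\rho$ (\emph{density-known} access)
or may have only the samples (\emph{density-unknown} access).

The sample gradient $B/(1+BK)$ has a pole at $B=-1/K$, and at an optimal gain this
pole is inside the support. The sample gradient is then not integrable. Pan et
al.~\cite{Pan} call this the \emph{cusp obstruction}.

\subsection{State of the art and its limits}

Policy-gradient guarantees for quadratic costs~\cite{Fazel,Gravell} rest on
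Lyapunov equations and do not cover $J$. The two rates in the abstract are
Theorems~5.1 and~5.2 of~\cite{Pan}, and we know of no other proof of them. The
algorithms there smooth the logarithm at a scale $\eps$ and average each sample
with its mirror image in the pole. This is a density-weighted form of antithetic
sampling~\cite{HM}.

The analysis in~\cite{Pan} runs the descent argument on the smoothed cost
$J_\eps$. It therefore needs Hessian bounds uniform in $\eps$, a bound on the
displacement of the minimizer, and an expansion of the minimum value. For an
unknown density it also estimates $\rho'$, proves a cancellation for the error in
the weights, and balances bias against variance through the pairing radius. None
of these steps is needed for the two rates.

\subsection{Contributions}

The algorithms and rates are those of~\cite{Pan}; our contribution is the proof.
Of the three parity cancellations around which~\cite{Pan} is organized, we keep
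one.

\emph{(i) Curvature, by a change of variables.} In the variable $v=1+bK$ the
singularity sits at $v=0$ for every $K$, and derivatives in $K$ fall on the
density. One estimate gives both $J\in C^2$ and $\|J_\eps-J\|_{C^2}=O(\eps)$ near
the optimum. We then run the descent argument on $J$.

\emph{(ii) Variance, by pairing.} With the true density as weight, the paired
estimator is bounded near the pole. We retain this computation from
\cite[Prop.~4.4]{Pan}.

\emph{(iii) Plug-in error, by absolute values.} A sup-norm error $\nu$ in the
density changes the estimator by $O(\nu\log(1/\eps))$ in $L^1$ and by
$O(\nu/\sqrt\eps)$ in $L^2$. Since $\eps\asymp\eta$, both are harmless once $\nu$
is slightly below $\sqrt\eta$. This holds for every pairing radius, so the radius
need not be optimized.

Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{The steps of the original proof and their replacements.}\label{tab}
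\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Step & In \cite{Pan} & Here\\ \midrule
Differentiability and curvature & Lem.~SM1.1, Thm.~3.3, Lem.~3.4 & Lemma~\ref{lem:smooth}\\
Minimizer and minimum of $J_\eps$ & Lem.~3.5, Prop.~3.2(c) & not needed\\
Pairing with the true density & Prop.~4.4 & Proposition~\ref{prop:pair}\\
Plug-in bias and variance & Lems.~4.7--4.8, Props.~4.9--4.10 & Proposition~\ref{prop:plug}\\
Density estimation & $\rho$ and $\rho'$, quoted in Lem.~4.5 & $\rho$ only, Lemma~\ref{lem:kde}\\
Optimization of the radius & Thm.~5.2, Step~6 & not needed\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Origin of the tools.}
Moving a parameter from the integrand into the density is Rubinstein's push-out
method~\cite{Rub}; Ren and Fu~\cite{RF} combine it with Leibniz's rule for moving
supports. Our descent inequality is that of Friedlander and
Schmidt~\cite[Lem.~2.1]{FS}, with a projection added. Sup-norm bounds for kernel
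estimates with data-dependent bandwidth are standard~\cite{EM}. We prove the
versions we use, and we invoke no result of~\cite{Pan}.

\subsection{Paper organization and notation}

Section~\ref{sec:setup} states the hypotheses, Section~\ref{sec:reg} treats the
cost, Section~\ref{sec:sample} the estimators, and Section~\ref{sec:main} the two
theorems. Appendix~\ref{app} sharpens a logarithmic factor and is not used in
their proofs.

The notation $\tilde O$ hides powers of $\log(1/\eta)$. Positive constants $C,c$
may change from line to line. They may depend on $\rho$, $s$, the basin, the kernel
and the fixed tuning constants, but not on $K$, $\eps$, $\eta$, the pairing radius
or any sample size. We write $\rho_{\min}$ for the minimum of $\rho$ on its
support. Integrals in $b$ are over $[b_{\min},b_{\max}]$.

\section{Problem formulation and the cusp obstruction}\label{sec:setup}

The following are Assumptions~2.1--2.3 of~\cite{Pan}, with the smoothness exponent
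made explicit.

\begin{assumption}[regular positive noise]\label{a:noise}
The density $\rho$ is supported on $[b_{\min},b_{\max}]\subset(0,\infty)$. On this
closed interval it is strictly positive and $C^s$, for an integer $s\ge2$.
\end{assumption}

\begin{assumption}[non-degenerate optimum]\label{a:opt}
The gain $K^*$ satisfies $G(K^*)=0$ and $H(K^*)>0$, where the principal-value
gradient and the finite-part Hessian are
\[
  G(K):=\PV\int\frac{b\rho(b)}{1+bK}\,db,\qquad
  H(K):=\frac1K\left[\frac{b^2\rho(b)}{1+bK}\right]_{b_{\min}}^{b_{\max}}
        -\frac1K\,\PV\int\frac{(b^2\rho(b))'}{1+bK}\,db .
\]
\end{assumption}

Both assumptions are in force throughout. Put $J^*:=J(K^*)$, and denote the pole by
$x=x(K):=-1/K$. It is interior to the support exactly when $K$ belongs to
\[
  \cU:=(-1/b_{\min},\,-1/b_{\max}).
\]
As $b\rho(b)>0$, the equation $G(K^*)=0$ requires $1+bK^*$ to change sign. Hence
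$K^*\in\cU$.

\section{Cauchy regularization and the smoothness of the cost}\label{sec:reg}

\subsection{The regularized objective}

For $\eps\ge0$ let
\[
  \ell_\eps(v):=\tfrac12\log(v^2+\eps^2),\qquad J_\eps(K):=\E\,\ell_\eps(1+BK),
\]
so that $J_0=J$.

\begin{lemma}[smoothness of the cost]\label{lem:smooth}
The cost $J$ is $C^2$ on $\cU$, with $J'=G$ and $J''=H$. On each compact subset of
$\cU$ we have $\|J_\eps-J\|_{C^2}\le C\eps$ for $0<\eps\le1$.
\end{lemma}

\begin{proof}
Extend $\rho$ from its support to a $C^2$ function on $\mathbb R$, and put
$p(K,v):=|K|^{-1}\rho((v-1)/K)$. Let $f$ be locally integrable on $\mathbb R$ and
$C^1$ away from $0$. For $K\in\cU$, the substitution $v=1+bK$ gives
\[
  F(K):=\E f(1+BK)=\int_{v_-}^{v_+}f(v)\,p(K,v)\,dv,
\]
where $v_-:=1+b_{\max}K<0<v_+:=1+b_{\min}K$. The factor $f(v)$ does not involve
$K$, and the endpoints avoid its singularity. So Leibniz's rule applies:
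\[
  F'(K)=\int_{v_-}^{v_+}f\,\partial_Kp\,dv
        +b_{\min}f(v_+)p(K,v_+)-b_{\max}f(v_-)p(K,v_-).
\]
Since $\partial_Kp$ and the boundary terms are $C^1$, we can differentiate once
more in the same way. Thus $F\in C^2(\cU)$, and on compact subsets of $\cU$
\begin{equation}\label{eq:leibniz}
  |F|+|F'|+|F''|\le C\Bigl(\int_{v_-}^{v_+}|f|\,dv
     +\sum_\pm\bigl(|f(v_\pm)|+|f'(v_\pm)|\bigr)\Bigr),
\end{equation}
with $C$ independent of $f$. The choice $f=\ell_0$ gives $J\in C^2(\cU)$. Next take
$f=\ell_\eps-\ell_0=\frac12\log(1+\eps^2/v^2)$. By scaling,
$\int_{\mathbb R}|f|=C\eps$. Also $|f|\le\eps^2/v^2$ and $|f'|\le\eps^2/|v|^3$. So
\eqref{eq:leibniz} gives $\|J_\eps-J\|_{C^2}\le C\eps$.

It remains to identify the derivatives. For $\eps>0$, differentiation under the
integral and one integration by parts give
\[
  J_\eps'=\int b\rho\,\ell_\eps'(1+bK)\,db,\qquad
  J_\eps''=\frac1K\bigl[b^2\rho\,\ell_\eps'(1+bK)\bigr]_{b_{\min}}^{b_{\max}}
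           -\frac1K\int(b^2\rho)'\,\ell_\eps'(1+bK)\,db .
\]
For $\phi\in C^1$ we have
$\int\phi\,\ell_\eps'(1+bK)\,db\to\PV\int\phi/(1+bK)\,db$ as $\eps\downarrow0$. This
holds for $\phi-\phi(x)$ by dominated convergence, and for a constant by direct
integration. Hence $J'=G$ and $J''=H$.
\end{proof}

\subsection{Implications: descent on the unregularized cost}

\begin{definition}[basin]
A \emph{basin} is a compact interval $\cN\subset\cU$ that contains $K^*$ and on
which $\mu_0\le J''\le L_0$, for constants $0<\mu_0\le L_0$.
\end{definition}

By Lemma~\ref{lem:smooth} and Assumption~\ref{a:opt}, $J'(K^*)=0$ and every
sufficiently short interval around $K^*$ is a basin. The interval $\cN_\delta$ used
in~\cite{Pan} is by its definition a basin, with the constants $\mu_0,L_0$ used
there.

Fix any basin $\cN$, and let $\Pi$ be the projection onto it. Let $r_K$ be the
distance from $x(K)$ to $\{b_{\min},b_{\max}\}$. Choose $\delta,\tau>0$ with
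$|K-K^*|\le\delta$ and $r_K\ge\tau$ on $\cN$. Then $0\le J-J^*\le L_0\delta^2/2$ on
$\cN$.

\begin{lemma}[one inexact step]\label{lem:step}
For $K\in\cN$ and $g\in\mathbb R$, the point $K^+:=\Pi[K-g/L_0]$ satisfies
\[
  J(K^+)-J^*\le\Bigl(1-\frac{\mu_0}{L_0}\Bigr)\bigl(J(K)-J^*\bigr)
     +\frac{(g-J'(K))^2}{2L_0}.
\]
\end{lemma}

\begin{proof}
Continue $J$ beyond each endpoint of $\cN$ by its second-order Taylor polynomial
there. The resulting function $\bar J$ has $\mu_0\le\bar J''\le L_0$ on $\mathbb R$
and is minimized at $K^*$. As $K^+$ lies between $K^*$ and $K-g/L_0$,
\[
  J(K^+)\le\bar J(K-g/L_0)\le J(K)+\frac{(g-J'(K))^2-J'(K)^2}{2L_0}.
\]
Moreover
$J^*\ge J(K)+J'(K)(K^*-K)+\frac{\mu_0}2(K^*-K)^2\ge J(K)-J'(K)^2/(2\mu_0)$.
Substitute the resulting bound $J'(K)^2\ge2\mu_0(J(K)-J^*)$.
\end{proof}

\section{Finite-sample analysis}\label{sec:sample}

Fix $K\in\cN$ and $0<\eps\le\frac12$. Write $b=x+y$, so that $1+bK=Ky$, and let
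$\bar b:=x-y$ be the mirror image of $b$. The regularized sample gradient is
\[
  \psi(b):=b\,\ell_\eps'(1+bK)=\frac{bKy}{K^2y^2+\eps^2}.
\]
It has mean $\E\psi(B)=J_\eps'(K)$. Since $(|Ky|+\eps)^2\le2(K^2y^2+\eps^2)$, on
the support it obeys
\begin{equation}\label{eq:envelope}
  |\psi(b)|\le\frac{C}{|y|+\eps}.
\end{equation}

\subsection{The symmetric-pairing estimator}

\begin{definition}[{paired estimator, \cite[Defs.~4.2 and~4.6]{Pan}}]
Let $0<R\le r_K$, and let $q$ be a function standing in for $\rho$. On the
\emph{pairing zone} $|y|\le R$ set
\[
  \tilde\psi_q(b):=w_q\,\psi(b)+(1-w_q)\,\psi(\bar b),\qquad
  w_q:=\frac{q(b)}{q(b)+q(\bar b)},
\]
with $w_q:=\frac12$ if the denominator vanishes. Outside the zone set
$\tilde\psi_q:=\psi$.
\end{definition}

\begin{proposition}[pairing with the true density]\label{prop:pair}
We have $\E\tilde\psi_\rho(B)=J_\eps'(K)$ and $\E\tilde\psi_\rho(B)^2\le C/R$.
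\end{proposition}

\begin{proof}
On the zone, $\tilde\psi_\rho(b)=\tilde\psi_\rho(\bar b)$ and
\[
  \bigl(\rho(b)+\rho(\bar b)\bigr)\tilde\psi_\rho(b)
  =\rho(b)\psi(b)+\rho(\bar b)\psi(\bar b)
  =\frac{Ky\,\bigl(b\rho(b)-\bar b\rho(\bar b)\bigr)}{K^2y^2+\eps^2}.
\]
Integrating the first equality over $0\le y\le R$ shows that pairing preserves the
mean. The last expression is at most $C$ in absolute value, because $b\rho(b)$ is
Lipschitz. So $|\tilde\psi_\rho|\le C$ on the zone. By \eqref{eq:envelope}, the
rest of the support adds at most $C\int_R^\infty y^{-2}dy=C/R$ to the second
moment.
\end{proof}

\subsection{Bias and variance of the plug-in estimator}

\begin{proposition}[pairing with an approximate density]\label{prop:plug}
Suppose $|q-\rho|\le\nu\le\rho_{\min}/2$ on the pairing zone. Then
$D:=\tilde\psi_q-\tilde\psi_\rho$ satisfies
\[
  \E|D(B)|\le C\nu\log(1/\eps),\qquad \E D(B)^2\le C\nu^2/\eps .
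\]
\end{proposition}

\begin{proof}
Outside the zone $D=0$. On the zone, with $\xi:=q-\rho$,
\begin{equation}\label{eq:weights}
  D(b)=(w_q-w_\rho)\bigl(\psi(b)-\psi(\bar b)\bigr),\qquad
  w_q-w_\rho=\frac{(1-w_\rho)\,\xi(b)-w_\rho\,\xi(\bar b)}{q(b)+q(\bar b)} .
\end{equation}
Thus $|w_q-w_\rho|\le\nu/\rho_{\min}$, and \eqref{eq:envelope} gives
$|D(b)|\le C\nu/(|y|+\eps)$. Integrate this bound and its square against the
bounded density $\rho$.
\end{proof}

\subsection{Kernel density estimate}

As in~\cite{Pan}, let $\kappa\in C^1(\mathbb R)$ be supported in $[-1,1]$, with
$\int\kappa=1$ and $\int u^j\kappa(u)\,du=0$ for $1\le j<s$. Given samples
$B_1,\dots,B_n$, put
\[
  \hat\rho_h(b):=\frac1{nh}\sum_{i=1}^n\kappa\Bigl(\frac{b-B_i}{h}\Bigr),\qquad
  h_n:=\Bigl(\frac{\log n}{n}\Bigr)^{1/(2s+1)} .
\]
Let $\hat\rho$ be this estimate at the bandwidth $h=c_h\hat\sigma_Bh_n$, where
$c_h>0$ is fixed and $\hat\sigma_B$ is the sample standard deviation. Every
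pairing zone of radius $R\le\tau/2$ lies in
$I:=[b_{\min}+\tau/2,\,b_{\max}-\tau/2]$.

We use Bernstein's inequality~\cite[Ch.~2]{BLM}. If $Y_1,\dots,Y_n$ are i.i.d.\
with $|Y_i|\le M$ and $\E Y_i^2\le V$, then for $z>0$
\begin{equation}\label{eq:bern}
  \Pr\Bigl(\Bigl|\frac1n\sum_iY_i-\E Y_1\Bigr|>z\Bigr)
  \le2\exp\Bigl(-\frac{nz^2}{2V+4Mz/3}\Bigr).
\end{equation}

\begin{lemma}[sup-norm rate]\label{lem:kde}
For large $n$, with probability at least $1-n^{-2}$, we have
$\sup_I|\hat\rho-\rho|\le Ch_n^s$.
\end{lemma}

\begin{proof}
Let $\sigma_B^2:=\Var B$. By \eqref{eq:bern} for $B_i$ and $B_i^2$, the bandwidth
lies in $W:=[\frac12c_h\sigma_Bh_n,\,2c_h\sigma_Bh_n]$ except with probability
$Ce^{-cn}$. Fix $(b,h)\in I\times W$. For large $n$ we have $h<\tau/2$, so Taylor's
formula and the vanishing moments give
\[
  |\E\hat\rho_h(b)-\rho(b)|
  =\Bigl|\int\kappa(u)\bigl(\rho(b-hu)-\rho(b)\bigr)du\Bigr|\le Ch_n^s .
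\]
The summands $h^{-1}\kappa((b-B_i)/h)$ satisfy the hypotheses of \eqref{eq:bern}
with $M=V=C/h_n$. Hence, when $0<\lambda h_n^s\le1$,
\[
  \Pr\bigl(|\hat\rho_h(b)-\E\hat\rho_h(b)|>\lambda h_n^s\bigr)
  \le2\exp(-c\lambda^2nh_n^{2s+1})=2n^{-c\lambda^2}.
\]
Take $c\lambda^2=5$ and sum over a grid of mesh $1/n$ in $I\times W$, which has
$O(n^2)$ points. The function $(b,h)\mapsto\hat\rho_h(b)-\rho(b)$ is
$Ch_n^{-2}$-Lipschitz there, so leaving the grid costs at most
$Ch_n^{-2}/n\le Ch_n^s$.
\end{proof}

\section{Sample complexity in the basin}\label{sec:main}

\subsection{The iteration and its error}

Algorithms~5.1 and~5.2 of~\cite{Pan} are two instances of one iteration. Given
any starting gain, let $K^{(0)}$ be its projection onto $\cN$. For
$0\le k<n^\star$, draw fresh samples $B_{k,1},\dots,B_{k,N}$ and set
\begin{equation}\label{eq:iter}
  \hat g^{(k)}:=\frac1N\sum_{i=1}^N\tilde\psi_q(B_{k,i}),\qquad
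  K^{(k+1)}:=\Pi\bigl[K^{(k)}-\hat g^{(k)}/L_0\bigr],
\end{equation}
where $\tilde\psi_q$ is formed at the gain $K^{(k)}$. The output is
$\hat K:=K^{(n^\star)}$. Let $\bar\Delta>0$ be any upper bound on
$J(K^{(0)})-J^*$, for example $L_0\delta^2/2$.

\begin{proposition}[error bound]\label{prop:master}
Let $q$ be nonrandom. Suppose that for every $K\in\cN$ we have
$\Var\tilde\psi_\rho(B)\le\sigma^2$, and $|q-\rho|\le\nu\le\rho_{\min}/2$ on the
pairing zone. Then
\begin{equation}\label{eq:master}
  \E[J(\hat K)-J^*]\le e^{-\mu_0n^\star/L_0}\bar\Delta
   +\frac{(\sigma+C\nu/\sqrt\eps)^2}{2\mu_0N}
   +C\bigl(\eps+\nu\log(1/\eps)\bigr)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $\tilde\psi_q=\tilde\psi_\rho+D$ and condition on $K^{(k)}$. By
Proposition~\ref{prop:plug}, $\hat g^{(k)}$ has variance at most
$(\sigma+C\nu/\sqrt\eps)^2/N$. By Proposition~\ref{prop:pair}, its mean is
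$J_\eps'(K^{(k)})+\E D(B)$. By Lemma~\ref{lem:smooth} and
Proposition~\ref{prop:plug}, this is within $C(\eps+\nu\log(1/\eps))$ of
$J'(K^{(k)})$. Now take expectations in Lemma~\ref{lem:step} and iterate, using
$\sum_{j\ge0}(1-\mu_0/L_0)^j=L_0/\mu_0$.
\end{proof}

In the two theorems below, $\bar C_b$, $c_R$ and $c_1$ are arbitrary positive
constants. In particular they may take the values used in~\cite{Pan}.

\subsection{Density-known case}

Take $q=\rho$ and $R=r_K\ge\tau$. Let $\sigma_\star^2>0$ be any bound on
$\Var\tilde\psi_\rho(B)$ that is uniform in $K\in\cN$ and $\eps$.
Proposition~\ref{prop:pair} provides one.

\begin{theorem}[{sample complexity, density known; \cite[Thm.~5.1]{Pan}}]
\label{thm:known}
Under Assumptions~\ref{a:noise} and~\ref{a:opt}, run \eqref{eq:iter} from any
starting gain with
\[
  \eps=\frac{\eta}{3\bar C_b},\qquad
  N=\Bigl\lceil\frac{3\sigma_\star^2}{2\mu_0\eta}\Bigr\rceil,\qquad
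  n^\star=\Bigl\lceil\frac{L_0}{\mu_0}\log\frac{3\bar\Delta}{\eta}\Bigr\rceil .
\]
For all sufficiently small $\eta$ we have $\E[J(\hat K)-J^*]\le\eta$. The number of
samples is $n^\star N=O(\eta^{-1}\log(1/\eta))$.
\end{theorem}

\begin{proof}
With $\nu=0$, the right side of \eqref{eq:master} is at most
$\eta/3+\eta/3+C\eta^2$.
\end{proof}

\subsection{Density-unknown case}

Take $q=\hat\rho$, built from $n_1$ samples independent of the mini-batches. Let
$C_\sigma>0$ be any constant with $\Var\tilde\psi_\rho(B)\le C_\sigma/R$ for all
$K\in\cN$, $\eps$ and $R\le\tau/2$. Again Proposition~\ref{prop:pair} provides one.

\begin{theorem}[{sample complexity, density unknown; \cite[Thm.~5.2]{Pan}}]
\label{thm:unknown}
Under Assumptions~\ref{a:noise} and~\ref{a:opt}, run \eqref{eq:iter} from any
starting gain, with any radius $R\in[c_R\eta^{1/(2s)},\tau/2]$ and with
\begin{gather*}
  \eps=\frac{\eta}{4\bar C_b},\qquad
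  N=\Bigl\lceil\frac{2C_\sigma}{\mu_0R\eta}\Bigr\rceil,\qquad
  n^\star=\Bigl\lceil\frac{L_0}{\mu_0}\log\frac{4\bar\Delta}{\eta}\Bigr\rceil,\\
  n_1=\bigl\lceil c_1\eta^{-(2s+1)/(2s)}\log^4(1/\eta)\bigr\rceil .
\end{gather*}
For all sufficiently small $\eta$ we have $\E[J(\hat K)-J^*]\le\eta$. The number of
samples is $n_1+n^\star N=\tilde O(\eta^{-(2s+1)/(2s)})$.
\end{theorem}

\begin{proof}
\emph{Step 1: the density error.} Put $\Lambda:=\log(1/\eta)$. For small $\eta$ we
have $\log n_1\le2\Lambda$. On the event of Lemma~\ref{lem:kde}, the error
$|\hat\rho-\rho|$ on every pairing zone is therefore at most
\[
  \nu:=Ch_{n_1}^s\le C\sqrt\eta\,\Lambda^{-3s/(2s+1)}\le C\sqrt\eta\,\Lambda^{-6/5}.
\]
Hence $\nu\log(1/\eps)=o(\sqrt\eta)$ and $\nu/\sqrt\eps=o(1)$.

\emph{Step 2: the error budget.} On that event, condition on $\hat\rho$ and apply
\eqref{eq:master} with $\sigma^2=C_\sigma/R\ge2C_\sigma/\tau$. The three terms are
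at most $\eta/4$, $(1+o(1))\eta/4$ and $o(\eta)$. Off the event we still have
$\hat K\in\cN$, so the complement contributes at most
$n_1^{-2}L_0\delta^2/2=o(\eta)$. The total is at most $\eta/2+o(\eta)$.

\emph{Step 3: the sample count.} The lower bound on $R$ gives
$n^\star N=O(\Lambda/(R\eta))=O(\eta^{-(2s+1)/(2s)}\Lambda)$.
\end{proof}

\subsection{Comparison and structural perspective}

\paragraph{Parameters.}
The radius in~\cite{Pan} is the left endpoint of our range. A constant radius is
also admissible, and then the iteration phase uses only
$O(\eta^{-1}\log(1/\eta))$ samples. The restriction to small $\eta$ is present
in~\cite{Pan} too (proof of Theorem~5.2, Steps~5--6). That theorem writes $n^\star$
in terms of the initial gap of $J_\eps$. By Lemma~\ref{lem:smooth} this is within
$O(\eps)$ of the initial gap of $J$, so for fixed $K^{(0)}\ne K^*$ the substitution
changes the first term of \eqref{eq:master} only by a factor $1+o(1)$.

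\paragraph{Logarithmic factors.}
The listing of Algorithm~5.2 in~\cite{Pan} prints $n_1$ without a logarithm, while
Step~5 of its analysis inserts one and absorbs it into $\tilde O$. We insert four,
which gives the same $\tilde O$ bound. Appendix~\ref{app} shows that one suffices at
the radius used in~\cite{Pan}.

\paragraph{Initialization.}
Both theorems allow every starting gain, and so cover every compact subset of the
stabilizing region $\{J<0\}$. In \cite[sect.~SM2]{Pan} this is achieved by a
preliminary gradient phase that stops on entering the basin. That stopping rule
and the projection in the main loop both take the basin as given, so a single
projection does the same job with no samples.

\begin{remark}[finding a basin from data]\label{rem:find}
Suppose instead that the location of the basin $[K^*-\delta,K^*+\delta]$ is unknown,
but that $K^*$ is the only minimizer of $J$ on a known compact interval
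$\mathcal K_0\subset(-\infty,0)$. The function
$J(K)=\log|K|+\int\rho(b)\log|b-x|\,db$ is continuous. So on a fine enough finite
grid in $\mathcal K_0$, all minimizers of $J$ are within $\delta/2$ of $K^*$. Since
$\E|1+BK|^\theta<\infty$ for $|\theta|<1$, Chernoff's bound applies at each grid
point. With $O(\log(1/\eta))$ samples, the grid minimizer $\tilde K$ of the
empirical cost is therefore one of those minimizers with probability at least
$1-\eta^2$. In that case $[\tilde K-\delta/2,\tilde K+\delta/2]$ is a basin with the
same constants.
\end{remark}

\section{Conclusion}

\subsection{Summary}

The cusp is a singularity of the sample gradient, while the cost is $C^2$ and
strongly convex near $K^*$. Regularization, sampling and density estimation all
enter as errors in the gradient of this one function, and both rates follow from
the single inequality \eqref{eq:master}.

\subsection{Limitations}

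As in~\cite{Pan}, the results are upper bounds for scalar systems, relative to a
fixed non-degenerate local minimum, and the algorithms take the basin constants
as inputs. We have not reproved the secondary results of~\cite{Pan}, such as the
variance asymptotics of $\psi$ or the rate of the plug-and-solve estimator.

\appendix
\section{The power of the logarithm}\label{app}

The following refinement uses the idea of \cite[Lem.~4.8]{Pan} that the error in
the weights vanishes at the pole.

\begin{proposition}[a single logarithm]
If $R=c_R\eta^{1/(2s)}$ and $c_1$ is large enough, then Theorem~\ref{thm:unknown}
holds with $n_1=\lceil c_1\eta^{-(2s+1)/(2s)}\log(1/\eta)\rceil$. The total number
of samples is then $O(\eta^{-(2s+1)/(2s)}\log(1/\eta))$.
\end{proposition}

\begin{proof}
In this proof $C$ does not depend on $c_1$. Write $n=n_1$ and
$\xi_h:=\hat\rho_h-\rho$, and define on $I\times I\times W$
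\[
  Q(b,b',h):=h_n\,\frac{\xi_h(b)-\xi_h(b')}{|b-b'|+\eps}.
\]
We check the three ingredients of the proof of Lemma~\ref{lem:kde} for $Q$.
\begin{itemize}
\item Taylor's formula for $\rho'$ gives $|(\E\xi_h)'|\le Ch_n^{s-1}$ on $I$, so
$|\E Q|\le Ch_n^s$.
\item Up to a nonrandom term, $Q$ is an average of i.i.d.\ terms bounded by
$C/h_n$. They vanish unless $B_i$ is within $h$ of $b$ or $b'$, so their second
moments are at most $C/h_n$.
\item For small $\eta$ we have $\eps\ge1/n$, so $Q$ is $(Cn/h_n)$-Lipschitz. A grid
of mesh $n^{-2}$ has $O(n^6)$ points, and leaving it costs at most
$C/(nh_n)\le Ch_n^s$.
\end{itemize}
Take $c\lambda^2=9$ in the union bound. Except with probability $O(n^{-2})$, we
then have $\sup|Q|\le Ch_n^s$, the bandwidth lies in $W$, and the conclusion of
Lemma~\ref{lem:kde} holds.

On this event, write the numerator in \eqref{eq:weights}, for $q=\hat\rho$, as
\[
  (1-w_\rho)\bigl(\xi(b)-\xi(\bar b)\bigr)+(1-2w_\rho)\,\xi(\bar b).
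\]
Since $|1-2w_\rho|\le C|y|$, this is at most $Ch_n^{s-1}(|y|+\eps)$ in absolute
value. By \eqref{eq:envelope}, $|D|\le Ch_n^{s-1}$ on the zone. Therefore
$\E D(B)^2=o(1)$ and, using $h_n\le(2/c_1)^{1/(2s+1)}\eta^{1/(2s)}$,
\[
  \E|D(B)|\le CRh_n^{s-1}\le Cc_1^{-(s-1)/(2s+1)}\sqrt\eta .
\]
Use these bounds in place of Proposition~\ref{prop:plug} when deriving
\eqref{eq:master}. For large $c_1$ the last term there is at most
$\eta/4+o(\eta)$. The other terms and the exceptional event are bounded as in
Theorem~\ref{thm:unknown}, for a total of at most $3\eta/4+o(\eta)$.
\end{proof}

\end{document}
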